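\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\CENN}{\mathsf{CENN}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\nfree}{\mathsf{n}}
\newcommand{\neqv}{\mathsf{n}^{\mathrm{eq}}}

\title{The Price of Exact Categorical Equivariance:\\
Universal Approximation without Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Exact Categorical Equivariance}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Maruyama proved that category-equivariant neural networks (CENNs) are universal under an equivariant compilation assumption (EC). We show that without (EC) no approximation rate survives, even when universality does. Over the torus divided into nine squares, we give an explicit map that unconstrained ReLU networks approximate to accuracy $1/m$ with $O(\log m)$ neurons. For every function $\gamma$, there is an input functor with five-dimensional fibers for which this map is equivariant and depth-three CENNs are universal, but every exactly equivariant network needs more than $\gamma(m)$ neurons. The bound allows arbitrary depth, real weights and any fixed finite set of o-minimal activations. Dimension two is minimal: on graphs, universality of CENNs implies that exact equivariance costs only a constant factor. For gated ReLU networks and integer transports, the cost can still exceed any prescribed computable function, and this is optimal for computable targets.
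\end{abstract}

\section{Introduction}\label{sec:intro}

Building a symmetry into a network should not make symmetric functions much harder to approximate. For a fixed finite group it does not: averaging makes any approximation exactly equivariant, at a constant factor in size. Maruyama \cite{M25} extended equivariant learning to categories, with functors as features and natural transformations as models. His universal approximation theorem (UAT) for \emph{category-equivariant neural networks} (CENNs) applies to posets, graphs and cellular sheaves. It rests on the \emph{equivariant compilation assumption} (EC), which takes the place of averaging.

Two improvements suggest themselves: to weaken (EC), and to replace density by a bound on network size. The weakest possible substitute for (EC) is to assume the conclusion of the UAT. We ask whether exactly equivariant networks then remain competitive with unconstrained ones. Table~\ref{tab} gives the answer.

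\begin{table}[!h]
\centering
\caption{The cost of exact equivariance for a fixed symmetry, as the error tends to zero.}
\label{tab}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
\textbf{Setting} & \textbf{Universal class} & \textbf{Worst-case cost}\\
\hline
Any complex, with (EC) & CENNs & constant factor\\
Graphs & CENNs (assumed) & constant factor\\
Torus & CENNs & arbitrary growth\\
Graphs, integer transports\ \ & equivariant gated ReLU\ \ & arbitrary computable growth\\
\hline
\end{tabular}
\end{table}

Our results are the following.
\begin{enumerate}
\item On the torus, CENNs can be universal while exact equivariance raises the size needed for one explicit target from $O(\log(1/\varepsilon))$ to any prescribed function of $1/\varepsilon$ (Theorem~\ref{thm:main}). The bound holds at every small accuracy, and only the input--output map is required to be equivariant.
\item This is impossible under (EC), and it is impossible on graphs (Theorem~\ref{thm:bounded}).
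\item For the broader class of exactly equivariant gated ReLU networks, universality with arbitrary computable cost occurs already with integer transports (Theorem~\ref{thm:integer}).
\end{enumerate}

The closest earlier work is the following. The UATs of \cite{M25,M26} are qualitative. For permutations, rigid motions and other isometry groups, Siegel et al.\ \cite{Siegel} show that several equivariant architectures match the rates of unconstrained ReLU networks. Costs of exact equivariance under finite groups have been studied for two-layer networks \cite{Chen} and permutation-invariant networks \cite{Cost}. Tahmasebi and Weber \cite{TW} separate exact from approximate symmetry exponentially in the number of averaging terms. For a finite group, the overhead in neurons is at most the order of the group, whatever the accuracy. Here the category is finite and fixed, and the overhead grows arbitrarily fast with the accuracy. We know of no earlier separation of this kind for a universal equivariant architecture.

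We borrow several ideas. Approximating cocycles by ergodic averaging is standard in reduced cohomology (see, e.g., \cite{BRS}). Liouville angles are the classical source of small divisors, and the use of two angles with interleaved denominators goes back to Yoccoz \cite{Yoccoz}. Counting oscillations is a familiar route to size lower bounds \cite{Telgarsky}, and o-minimal finiteness was applied to networks in \cite{MS}. Encodings of computation by difference equations appear, for instance, in \cite{PSW}.

Section~\ref{sec:def} fixes the setting. Section~\ref{sec:main} states the theorems and outlines the main proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} proves the main theorem, and Appendix~\ref{app:other} treats graphs, integer transports and lattices.

\section{Equivariant Networks and Their Size}\label{sec:def}

\subsection{Feature functors and CENNs}

We use the face-category setting of \cite{M25}, with one-point base spaces and counting measures. Let $K$ be a finite regular CW complex; a \emph{graph} is such a complex of dimension at most one. The face category $\C_K$ is the poset of cells together with a least element $\hat0$.

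\begin{definition}[Feature functors and equivariant maps]
A \emph{feature functor} $X$ assigns a Euclidean space $X(\tau)$ to each object, and a linear \emph{transport} $X_{\sigma\tau}:X(\tau)\to X(\sigma)$ to each relation $\sigma\le\tau$, compatibly with identities and composition. A family of continuous maps $\Phi_\tau:X(\tau)\to Y(\tau)$ is \emph{equivariant}, or \emph{natural}, if
\[
Y_{\sigma\tau}\circ\Phi_\tau=\Phi_\sigma\circ X_{\sigma\tau}\qquad(\sigma\le\tau).
\]
The equivariant families form the space $\EqvCont(X,Y)$. For any family, put
\[
\|\Phi\|_{[r]}:=\max_\tau\ \sup_{\|x\|\le r}\|\Phi_\tau(x)\|.
\]
\end{definition}

Density always refers to these seminorms, which define the compact--open topology of \cite{M25}. Input and target functors vanish at $\hat0$; hidden functors need not.

The \emph{arrow bundle} of $Z$ is $Z_\downarrow(\tau)=\prod_{\sigma\le\tau}Z(\sigma)$, with projections as transports. It receives the natural map $\Delta_Z(z)=(Z_{\sigma\tau}z)_{\sigma\le\tau}$. Any family $G_\sigma:Z(\sigma)\to Z'(\sigma)$, natural or not, induces a natural map $G_\downarrow:Z_\downarrow\Rightarrow Z'_\downarrow$ by acting on each component. In our setting the definition in \cite{M25} reads as follows.

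\begin{definition}[CENN]
Fix a nonpolynomial, globally Lipschitz $\alpha:\R\to\R$. The class $\CENN_\alpha(X,Y)$ consists of the finite compositions of:
\begin{enumerate}
\item affine natural maps (category convolutions, arrow--bundle convolutions, and the maps $\Delta_Z$);
\item gates $z\mapsto\alpha(s(z))\,z$, where $s$ is a continuous natural map to the constant functor $\R$;
\item lifts $G_\downarrow$ of families of globally Lipschitz maps.
\end{enumerate}
The target $Y$ satisfies \textup{(EC)} if there is a linear natural map $R:Y_\downarrow\Rightarrow Y$ with $R\circ\Delta_Y=\mathrm{id}_Y$.
\end{definition}

The UAT of \cite{M25} says that $\CENN_\alpha(X,Y)$ is dense in $\EqvCont(X,Y)$ under (EC). Its other hypotheses are automatic here.

\subsection{Networks and size}

For the lower bound we use a generous model of computation, in which only nonlinear operations are counted.

\begin{definition}[Networks]
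Let $\U$ be a finite set of continuous functions $\R^k\to\R$, of any arities, called \emph{units}. A \emph{$\U$-network of size $n$} has $n$ neurons. Each neuron applies a unit to affine functions of the inputs and of the earlier neurons. The outputs are affine functions of the inputs and of all the neurons. The weights are arbitrary real numbers. We call $\U$ \emph{tame} if its units are definable in a common o-minimal expansion of the real field.
\end{definition}

Any finite collection drawn from ReLU, multiplication, sigmoid, $\tanh$, softplus, softmax and GELU is tame \cite{Wilkie,Speissegger}. We write $a_+=\ReLU(a)$. \emph{Gated ReLU networks} are those with units $\U_\times=\{\ReLU,\times\}$. Composing with affine maps does not increase size, and the size of a linear combination is at most the sum of the sizes.

\begin{definition}[Unconstrained and equivariant size]
For $\Phi\in\EqvCont(X,Y)$, let $\nfree_\U(\Phi;r,\varepsilon)$ be the least $n$ such that $\|\Psi-\Phi\|_{[r]}\le\varepsilon$ for some family $\Psi$ whose components are $\U$-networks of size at most $n$. Define $\neqv_\U(\Phi;r,\varepsilon)\in\N\cup\{\infty\}$ in the same way, with $\Psi$ required to be equivariant.
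\end{definition}

If $\U$ contains $\alpha$ and multiplication, then every CENN whose lifts and scalar channels are computed by $\U$-networks is such an equivariant family. Thus a lower bound on $\neqv_\U$ applies to CENNs, and also to any other exactly equivariant architecture built from $\U$.

\section{Universal Approximation without Rates}\label{sec:main}

Let $K$ be the torus $\R^2/(3\Z)^2$, divided into unit squares. For each $p\in P:=(\Z/3\Z)^2$ there are four cells with \emph{corner} $p$: the vertex $v_p$, the edges $a_p=[p,p+e_1]$ and $b_p=[p,p+e_2]$, and the square $c_p$ with sides $a_p,a_{p+e_2},b_p,b_{p+e_1}$.

\paragraph{The input functor.}
For $\xi\in\R^2$, consider the commuting linear maps of $V=\mathbb C^2\times\R\cong\R^5$ given by
\[
A(z_1,z_2,s)=(e^{i\pi\xi_1}z_1,\,e^{i\pi\xi_2}z_2,\,s),\qquad B(z_1,z_2,s)=(z_1,z_2,s/2).
\]
Put $X_\xi(\tau)=V$ for each cell $\tau$. If $\sigma$ is a face of $\tau$, its corner is the corner of $\tau$ plus some $(j,k)\in\{0,1\}^2$, and we take the transport to be $A^jB^k$. These offsets add, so $X_\xi$ is a functor.

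\paragraph{The target functor.}
Put $Y(v_p)=0$, $Y(a_p)=Y(b_p)=\R$ and
\[
Y(c_p)=\{y\in\R^4:\ y_1+2y_2=y_3+y_4\}.
\]
The transports from $c_p$ to $a_p,a_{p+e_2},b_p,b_{p+e_1}$ are the four coordinates, in this order.

\paragraph{The target map.}
Let $u:\R\to\R$ vanish on $(-\infty,0]$, satisfy $u(2^j)=(-2)^j$ for $j\in\Z$, and be affine between consecutive powers of two. Then $u$ is $3$-Lipschitz and $u(s/2)=-u(s)/2$. Define
\begin{gather*}
f^\star(z_1,z_2,s)=\big(|\mathrm{Re}\,z_1|+|\mathrm{Re}\,z_2|\big)\,u(s),\\
\Phi^\star_{v_p}=0,\qquad \Phi^\star_{a_p}=f^\star,\qquad \Phi^\star_{b_p}=0,\qquad
\Phi^\star_{c_p}=(f^\star,-f^\star/2,0,0).
\end{gather*}
This family is locally Lipschitz and does not depend on $\xi$. Since $f^\star\circ B=-f^\star/2$, it belongs to $\EqvCont(X_\xi,Y)$ for every $\xi$.

\begin{theorem}[Unbounded cost of exact equivariance]\label{thm:main}
Let $\U$ be tame and let $\gamma:\N\to\N$ be any function. There is $\xi\in\R^2$ for which the pair $(X_\xi,Y)$ has the following properties.
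\begin{enumerate}
\item For every nonpolynomial, globally Lipschitz $\alpha$, depth-three CENNs are dense in $\EqvCont(X_\xi,Y)$. Their lifts can be taken to be $\alpha$-networks with one hidden layer.
\item For each fixed $r$, $\ \nfree_{\{\ReLU\}}(\Phi^\star;r,1/m)=O(\log m)$.
\item For every integer $m\ge16$, $\ \neqv_\U(\Phi^\star;2,1/m)>\gamma(m)$.
\end{enumerate}
\end{theorem}

The implied constant in the second assertion depends only on $r$. The third assertion holds even if equivariance is required only for inputs in the ball of radius $2$.\footnote{Some restriction on $\U$ is necessary. For the activation of Maiorov and Pinkus \cite{MP}, networks of a fixed size are dense on compact sets, so Step~1 below makes $\neqv_\U$ bounded.}

Informally, $f^\star$ oscillates infinitely often as $s\to0$, with decreasing amplitude. An unconstrained network simply discards the small oscillations. In an equivariant network, discarding them on the edges $a_p$ creates a defect that must be absorbed on the edges $b_p$. When $A$ is nearly resonant, absorbing even a tiny defect there causes a large error.

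\paragraph{Proof outline of Theorem~\ref{thm:main}.}
The details are in Appendix~\ref{app:main}.

\emph{Step 0 (Equivariant maps are cocycles).}
An equivariant map is determined by its edge components $(f,h)$. They satisfy $(1-T_2)f=(1-T_1)h$, where $T_1$ and $T_2$ are commuting weighted substitutions by $A$ and $B$.

\emph{Step 1 (Density).}
Depth-three CENNs realize the coboundaries $((1-T_1)g,(1-T_2)g)$. If $1,\xi_1,\xi_2$ are rationally independent, the ergodic averages of $T_1$ tend to zero, and so the coboundaries are dense.

\emph{Step 2 (Unconstrained approximation).}
We keep $O(\log m)$ pieces of $u$ and approximate one product.

\emph{Step 3 (Resonance forces oscillation).}
Suppose that $q$ is even and that $q\xi_1$ or $q\xi_2$ is very close to an odd integer. Averaging the cocycle identity along $2q$ steps of the rotation makes its right side telescope. For a small network, the remainder is tiny in $L^1$. Hence, on some line, the averaged network changes sign more often than its size permits.

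\emph{Step 4 (Choice of angles).}
We let the two angles resonate alternately, so that Step~3 applies at every accuracy.

\medskip
The next theorem shows that such an example must violate (EC) and must have dimension at least two. Its first case is a direct consequence of the compilation step in \cite{M25}.

\begin{theorem}[Bounded cost]\label{thm:bounded}
Suppose that either $Y$ satisfies \textup{(EC)}, or $K$ is a graph and $\CENN_\alpha(X,Y)$ is dense in $\EqvCont(X,Y)$. Then there is a constant $C=C(X,Y)$ such that
\[
\neqv_\U(\Phi;r,C\varepsilon)\le C\,\nfree_\U(\Phi;Cr,\varepsilon)
\]
for all $\U$, all $\Phi\in\EqvCont(X,Y)$ and all $r,\varepsilon>0$.
\end{theorem}

The angles in Theorem~\ref{thm:main} are exceptional real numbers (Remark~\ref{rem:typical}). Our last result shows that universality with enormous cost also occurs for finitely specified data. Call $\Phi$ \emph{computable} if, given $r,m\in\N$, one can compute a family of rational polynomial maps within $1/m$ of $\Phi$ in $\|\cdot\|_{[r]}$.

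\begin{theorem}[Integer transports]\label{thm:integer}
For every computable $\gamma:\N\to\N$ there are a graph, feature functors $X,Y$ with integer transport matrices, and a computable, locally Lipschitz $\Phi\in\EqvCont(X,Y)$ such that:
\begin{enumerate}
\item equivariant families of gated ReLU networks are dense in $\EqvCont(X,Y)$;
\item for each fixed $r$, $\ \nfree_{\{\ReLU\}}(\Phi;r,1/m)$ is polynomially bounded in $m$;
\item for every integer $m\ge81$, $\ \neqv_{\U_\times}(\Phi;2,1/m)>\gamma(m)$.
\end{enumerate}
Conversely, if the transports are rational, the first assertion holds and $\Phi$ is computable, then $\neqv_{\U_\times}(\Phi;2,1/m)$ has a computable upper bound.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Assumption (EC) gives more than density: it guarantees that exact equivariance costs only a constant factor. On graphs, density of CENNs gives the same guarantee. In dimension two it gives no bound at all, even for a target that ordinary networks approximate with logarithmically many neurons. A quantitative extension of the categorical UAT therefore needs a hypothesis beyond universality.

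Our two lower bounds are complementary. Theorem~\ref{thm:main} has a fixed complex and universal CENNs, but uses real angles. Theorem~\ref{thm:integer} has integer transports, but its graph depends on $\gamma$ and its universal class is not the class of CENNs. We leave open how large the cost can be when the transports are integral and CENNs themselves are universal.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

We begin with the only consequence of tameness that we need. A function on an interval has \emph{at most $N$ monotone pieces} if the interval can be cut into at most $N$ subintervals on each of which the function is weakly monotone. A continuous function with this property cannot take nonzero values of alternating sign at $N+2$ successive points, since that requires $N+1$ alternating rises and falls.

\begin{lemma}[Oscillation bound]\label{lem:osc}
If $\U$ is tame, there is a nondecreasing function $N_\U:\N\to\N_{\ge1}$ with the following property. For every scalar $\U$-network $F$ of size at most $n$ and all input vectors $x_0,x_1,x_2$, the functions
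\[
s\mapsto F(x_0+sx_1)\ \text{ on }\R,\qquad
\varphi\mapsto F(x_0+x_1\cos\varphi+x_2\sin\varphi)\ \text{ on }[0,2\pi]
\]
have at most $N_\U(n)$ monotone pieces.
\end{lemma}

\begin{proof}
After absorbing $x_0,x_1,x_2$ into the weights, we may assume that $F$ has two inputs. It then suffices to treat $s\mapsto F(s,0)$ and $s\mapsto F(s,\pm\sqrt{1-s^2})$. For fixed $n$, these functions form finitely many definable families, parametrized by the weights.

Call a point exceptional if it has no neighbourhood on which the function is constant or strictly monotone. By the monotonicity theorem, each definable function of one variable has finitely many exceptional points. By uniform finiteness, the members of a definable family of finite sets have bounded cardinality (see \cite[Chapter~3]{vdD} for both theorems). The function is monotone between consecutive exceptional points.\qed
\end{proof}

\subsection{Proof Step 0}

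On tuples $g=(g_p)_{p\in P}$ of continuous functions $V\to\R$, define the commuting operators
\[
(T_1g)_p=-g_{p+e_1}\circ A,\qquad (T_2g)_p=-2\,g_{p+e_2}\circ B.
\]

\begin{lemma}[Cocycle description]\label{lem:cocycle}
The assignment $f_p=\Phi_{a_p}$, $h_p=\Phi_{b_p}$ identifies $\EqvCont(X_\xi,Y)$ with the space of pairs $(f,h)$ satisfying
\begin{equation}\label{eq:cocycle}
(1-T_2)f=(1-T_1)h.
\end{equation}
It is a homeomorphism for locally uniform convergence.
\end{lemma}

\begin{proof}
Since $Y$ vanishes at the vertices and at $\hat0$, naturality says exactly that
\[
\Phi_{c_p}(x)=\big(f_p(x),\ f_{p+e_2}(Bx),\ h_p(x),\ h_{p+e_1}(Ax)\big).
\]
These vectors lie in the spaces $Y(c_p)$ precisely when \eqref{eq:cocycle} holds.\qed
\end{proof}

\subsection{Proof Step 1}

\begin{lemma}[Coboundaries are CENNs]\label{lem:cob}
If every $g_p$ is globally Lipschitz, then $((1-T_1)g,(1-T_2)g)$ is the pair of edge components of a depth-three CENN.
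\end{lemma}

\begin{proof}
Let $W$ have fiber $\R$ at each vertex and $0$ elsewhere. An element of $W_\downarrow(\tau)$ assigns a number $w_p$ to each vertex $v_p$ of $\tau$. Define $\mathsf d:W_\downarrow\Rightarrow Y$ by
\[
\mathsf d_{a_p}(w)=w_p+w_{p+e_1},\qquad \mathsf d_{b_p}(w)=w_p+2w_{p+e_2},
\]
and let $\mathsf d_{c_p}(w)$ list the values on the four sides of $c_p$. This list lies in $Y(c_p)$, because both $y_1+2y_2$ and $y_3+y_4$ equal
\[
w_p+w_{p+e_1}+2w_{p+e_2}+2w_{p+e_1+e_2}.
\]
So $\mathsf d$ is linear and natural, that is, an arrow--bundle convolution. Regard $g$ as a family $X_\xi(\sigma)\to W(\sigma)$. The CENN $\mathsf d\circ g_\downarrow\circ\Delta_{X_\xi}$ has edge components $g_p+g_{p+e_1}\circ A$ and $g_p+2g_{p+e_2}\circ B$, as required.\qed
\end{proof}

\begin{lemma}[Density]\label{lem:dense}
If $1,\xi_1,\xi_2$ are linearly independent over $\mathbb Q$, the first assertion of Theorem~\ref{thm:main} holds.
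\end{lemma}

\begin{proof}
Put $M_L=\frac1L\sum_{j=1}^LT_1^j$. We claim that $M_Lg\to0$ locally uniformly for every $g$. Fix a closed ball $D\subset V$ centered at $0$. The operator $T_1$ is an isometry of $C(P\times D,\mathbb C)$, so it suffices to check the claim on a set with dense span. By Stone--Weierstrass, we may use the functions
\[
\chi(p)\,z_1^{j_1}\bar z_1^{k_1}z_2^{j_2}\bar z_2^{k_2}s^l,
\]
where $\chi$ is a character of $P$. Each is an eigenfunction of $T_1$, with eigenvalue $\lambda=-\chi(e_1)e^{i\pi\theta}$, where $\theta=(j_1-k_1)\xi_1+(j_2-k_2)\xi_2$. If $\lambda=1$, cubing shows that $3\theta$ is an odd integer, contrary to the hypothesis. Hence $\frac1L\sum_{j=1}^L\lambda^j\to0$, which proves the claim.

Now let $(f,h)$ satisfy \eqref{eq:cocycle}, and put
\begin{equation}\label{eq:fejer}
Q_L=\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)T_1^j,\qquad g^{(L)}=Q_Lf.
\end{equation}
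We have $(1-T_1)Q_L=1-M_L$, and $Q_L$ commutes with $T_1$ and $T_2$. Therefore
\[
(1-T_1)g^{(L)}=f-M_Lf,\qquad (1-T_2)g^{(L)}=Q_L(1-T_1)h=h-M_Lh,
\]
and these tend to $f$ and $h$.

Finally, one-hidden-layer networks with a continuous nonpolynomial activation are dense in $C(V)$ for locally uniform convergence \cite{LLPS}. They are globally Lipschitz when $\alpha$ is. Approximate each $g^{(L)}_p$ by such a network and apply Lemmas~\ref{lem:cocycle} and~\ref{lem:cob}.\qed
\end{proof}

\subsection{Proof Step 2}

\begin{lemma}[Unconstrained approximation]\label{lem:free}
The second assertion of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Replace $u$ on $[0,2^{-J}]$ by its linear interpolant. This changes $u$ by at most $2^{1-J}$. On $[-r,r]$ the result has $J+O_r(1)$ breakpoints, so it is a ReLU network of size $J+O_r(1)$. The factor $|\mathrm{Re}\,z_1|+|\mathrm{Re}\,z_2|$ needs four neurons. By \cite[Proposition~3]{Yarotsky}, the product of two numbers in a fixed bounded interval can be approximated within $\eta$ by $O(\log(1/\eta))$ ReLU neurons. Take $2^{-J}$ and $\eta$ to be sufficiently small quantities of order $1/m$. This approximates $f^\star$, and every coordinate of $\Phi^\star$ is a constant multiple of $f^\star$.\qed
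\end{proof}

\subsection{Proof Step 3}

\begin{lemma}[Resonance forces oscillation]\label{lem:res}
Let $q\ge2$ be even, let $k$ be odd, and let $n\in\N$. Put
\[
N=N_\U(18qn),\qquad \delta(q,n)=\frac1{6qN2^N},\qquad \varepsilon=\frac1{4q^2}.
\]
If $|q\xi_\nu-k|\le\delta(q,n)$ for some $\nu\in\{1,2\}$, then $\neqv_\U(\Phi^\star;2,\varepsilon)>n$.
\end{lemma}

\begin{proof}
Write $\delta=q\xi_\nu-k$. Suppose that $\Psi$ is an equivariant family of networks of size at most $n$ with $\|\Psi-\Phi^\star\|_{[2]}\le\varepsilon$.

\emph{(i) Restriction to a cylinder.}
The averages $F=\frac19\sum_p\Psi_{a_p}$ and $H=\frac19\sum_p\Psi_{b_p}$ are networks of size at most $9n$. Write $F(\varphi,s)$ and $H(\varphi,s)$ for their values when $z_\nu=e^{i\varphi}$ and the other complex coordinate is $0$. For $0\le s\le1$ these inputs have norm less than $2$, so
\begin{equation}\label{eq:close}
\big|F(\varphi,1)-|\cos\varphi|\big|\le\varepsilon,\qquad |H(\varphi,s)|\le\varepsilon.
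\end{equation}
Averaging \eqref{eq:cocycle} over $p$ gives
\begin{equation}\label{eq:cyl}
F(\varphi,s)+2F(\varphi,s/2)=H(\varphi,s)+H(\varphi+\pi\xi_\nu,s).
\end{equation}
Define
\[
G(\varphi,s)=\frac1{2q}\sum_{j=0}^{2q-1}(-1)^jF(\varphi+j\pi\xi_\nu,s).
\]
For each fixed $\varphi$, the function $G(\varphi,\cdot)$ is a network of size at most $18qn$. It therefore has at most $N$ monotone pieces.

\emph{(ii) $G$ nearly satisfies the scaling law of $u$.}
The alternating sum of the right sides of \eqref{eq:cyl} telescopes. Since $2q\pi\xi_\nu\equiv2\pi\delta\pmod{2\pi}$, we obtain
\[
G(\varphi,s)+2G(\varphi,s/2)=\frac1{2q}\big(H(\varphi,s)-H(\varphi+2\pi\delta,s)\big).
\]
By Lemma~\ref{lem:osc} and \eqref{eq:close}, the variation of $H(\cdot,s)$ over a period is at most $2\varepsilon N$. Translating a periodic function by $\eta$ changes it, in the $L^1$ norm over a period, by at most $|\eta|$ times its variation. Hence, for $0\le s\le1$,
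\begin{equation}\label{eq:defect}
\int_0^{2\pi}\big|G(\varphi,s)+2G(\varphi,s/2)\big|\,d\varphi
\le\frac{2\pi|\delta|\cdot2\varepsilon N}{2q}\le\pi|\delta|\varepsilon N.
\end{equation}

\emph{(iii) $G$ is not small at $s=1$.}
Since $q$ is even,
\[
\Big|\int_0^{2\pi}|\cos\varphi|\,e^{-iq\varphi}\,d\varphi\Big|=\frac4{q^2-1}>16\varepsilon.
\]
By \eqref{eq:close}, the integral $I=\int_0^{2\pi}F(\varphi,1)e^{-iq\varphi}\,d\varphi$ satisfies $|I|>(16-2\pi)\varepsilon>8\varepsilon$. Since $k$ is odd, $-e^{i\pi q\xi_\nu}=e^{i\pi\delta}$, and so
\[
\int_0^{2\pi}G(\varphi,1)e^{-iq\varphi}\,d\varphi=I\cdot\frac1{2q}\sum_{j=0}^{2q-1}e^{ij\pi\delta}.
\]
As $|\delta|\le1/(6q)$, each term of the sum has real part at least $1/2$. Therefore
\begin{equation}\label{eq:large}
\int_0^{2\pi}|G(\varphi,1)|\,d\varphi>4\varepsilon.
\end{equation}

\emph{(iv) Counting signs.}
Put $G_j(\varphi)=(-2)^jG(\varphi,2^{-j})$. Applying \eqref{eq:defect} at $s=2^{-j}$ for $0\le j\le N$ gives
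\[
\int_0^{2\pi}\sum_{j=0}^N|G_j-G_{j+1}|\,d\varphi\le2^{N+1}\pi|\delta|\varepsilon N\le\frac{\pi\varepsilon}{3q}<4\varepsilon.
\]
By \eqref{eq:large}, there is a $\varphi$ with $\sum_{j=0}^N|G_j(\varphi)-G_{j+1}(\varphi)|<|G_0(\varphi)|$. The numbers $G_0(\varphi),\dots,G_{N+1}(\varphi)$ are then nonzero and have the same sign. Thus $G(\varphi,\cdot)$ alternates in sign at the $N+2$ points $1,\frac12,\dots,2^{-N-1}$. This contradicts (i).\qed
\end{proof}

\subsection{Proof Step 4 (last step)}

\begin{lemma}[Interleaved resonances]\label{lem:angles}
Let $\gamma$ be nondecreasing, and put $\nu(l)=1$ for odd $l$ and $\nu(l)=2$ for even $l$. There are even integers $2=q_1<q_2<\cdots$, odd integers $k_l$, and $\xi\in\R^2$ such that $1,\xi_1,\xi_2$ are linearly independent over $\mathbb Q$ and
\begin{equation}\label{eq:angles}
|q_l\xi_{\nu(l)}-k_l|<\delta\big(q_l,\gamma(4q_{l+1}^2)\big)\qquad(l\ge1).
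\end{equation}
\end{lemma}

\begin{proof}
Enumerate as $\Lambda_1,\Lambda_2,\dots$ the affine lines in $\R^2$ that have rational equations. We construct the fractions $k_l/q_l$ together with open discs $D_l$ centered on the lines $E_l=\{\xi:\xi_{\nu(l)}=k_l/q_l\}$. Start with $k_1/q_1=1/2$ and any such disc.

Suppose that stage $l$ is complete. Fractions with odd numerator and even denominator larger than $q_l$ are dense in $\R$. We can therefore choose $k_{l+1}/q_{l+1}$ so that $E_{l+1}\ne\Lambda_l$ and the perpendicular lines $E_l,E_{l+1}$ cross inside $D_l$.

Let $O$ be the open set of points of $D_l\setminus\Lambda_l$ that satisfy \eqref{eq:angles} for this $l$. It contains all points of $E_{l+1}$ near the crossing, with at most one exception. Choose $D_{l+1}$ centered at one of them, with closure in $O$. Any point $\xi\in\bigcap_l\overline{D_l}$ satisfies \eqref{eq:angles} for all $l$ and lies on no $\Lambda_l$.\qed
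\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume that $\gamma$ is nondecreasing. Take $\xi$ from Lemma~\ref{lem:angles}. Lemmas~\ref{lem:dense} and~\ref{lem:free} give the first two assertions. For $m\ge16=4q_1^2$, choose $l$ with $4q_l^2\le m<4q_{l+1}^2$. By Lemma~\ref{lem:res} and \eqref{eq:angles},
\[
\neqv_\U(\Phi^\star;2,1/m)\ \ge\ \neqv_\U\big(\Phi^\star;2,1/(4q_l^2)\big)\ >\ \gamma(4q_{l+1}^2)\ \ge\ \gamma(m),
\]
which is the third assertion.\qed
\end{proof}

\begin{remark}[Typical angles]\label{rem:typical}
For almost every $\xi$, the same target has polynomial equivariant size. By Borel--Cantelli, there is $c>0$ with $|1+e^{i\pi q\xi_\nu}|\ge c/(1+q^2)$ for all $q\in\Z$ and both $\nu$. The Fourier coefficients of $|\cos\varphi|$ are $O(1/(1+q^2))$. So, for the tuple $f_p=f^\star$, on a fixed ball,
\[
|M_Lf|\le C\sum_{q\in\Z}\min\Big\{\frac1{1+q^2},\frac1L\Big\}=O(L^{-1/2}).
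\]
Take $L$ of order $m^2$ in \eqref{eq:fejer}, and replace $f^\star$ by a ReLU network with error of order $1/(mL)$. This gives $\neqv_{\{\ReLU\}}(\Phi^\star;r,1/m)=O(m^2\log m)$.
\end{remark}

\section{Graphs, Integer Transports and Lattices}\label{app:other}

\subsection{Graphs with universal CENNs}

\begin{proof}[of Theorem~\ref{thm:bounded}]
\emph{(i) Targets with \textup{(EC)}.}
Given a family $G$ of networks, compile it as in \cite{M25}:
\[
\Psi=R\circ G_\downarrow\circ\Delta_X,\qquad
\Psi_\tau(x)=R_\tau\big((G_\sigma(X_{\sigma\tau}x))_{\sigma\le\tau}\big).
\]
The family $\Psi$ is equivariant, and the size increases by a factor of at most the number of objects. The operation $G\mapsto\Psi$ is linear and fixes $\Phi$. Hence $\|\Psi-\Phi\|_{[r]}\le C\|G-\Phi\|_{[Cr]}$, where $C$ depends only on $R$ and $X$.

\emph{(ii) The form of a CENN.}
For a feature functor $Z$, let $Z^\circ\subseteq Z$ be the sum of the images of all linear natural maps $W_\downarrow\Rightarrow Z$ with $W(\hat0)=0$. We claim that every CENN $X\Rightarrow Z$ becomes affine after passing to $Z/Z^\circ$.

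Since $X(\hat0)=0$, every natural map from $X$ to a constant functor is constant. The claim now follows by induction on the layers.
\begin{itemize}
\item The linear part of an affine layer $Z\Rightarrow Z'$ carries $Z^\circ$ into $(Z')^\circ$.
\item The scalar channel of a gate is constant on the outputs of the preceding layers. On those outputs the gate is multiplication by a constant.
\item The codomain $Z'_\downarrow$ of a lift is the direct sum of some $W_\downarrow$ with $W(\hat0)=0$ and the constant functor with fiber $Z'(\hat0)$. Modulo the first summand, the output is constant.
\end{itemize}

\emph{(iii) Graphs.}
On a graph, functors vanishing at $\hat0$ are the representations of the acyclic quiver with an arrow from each edge to each of its endpoints. Each $W_\downarrow$ with $W(\hat0)=0$ is injective, because $\mathrm{Hom}(Z,W_\downarrow)=\prod_\sigma\mathrm{Hom}(Z(\sigma),W(\sigma))$ is exact in $Z$. Path algebras of finite acyclic quivers are hereditary, so quotients of injective representations are injective \cite[Section~VII.1]{ASS}.

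By finite dimensionality, $Y^\circ$ is a quotient of a finite sum of functors $W_\downarrow$, and is therefore injective. It follows that $Y=Y^\circ\oplus Y'$ for some $Y'$. It also follows that the monomorphism $\Delta_{Y^\circ}$ splits, so $Y^\circ$ satisfies (EC).

By (ii), the $Y'$-component of every CENN is affine. By density, the same is true of every $\Phi\in\EqvCont(X,Y)$. This component needs no neurons, and (i) applies to the $Y^\circ$-component.\qed
\end{proof}

\subsection{Graphs with integer transports}

We prove Theorem~\ref{thm:integer} by making equivariant maps record the runs of a counter machine. In contrast with Theorem~\ref{thm:main}, this argument uses equivariance on the whole input space.

Along a line, every neuron of a gated ReLU network of size $n$ is piecewise polynomial of degree at most $2^n$. Each neuron multiplies the number of pieces by at most $2^n+1$. A scalar output therefore has at most $N_\times(n):=(2^n+1)^{n+1}$ monotone pieces. Assume that $\gamma$ is nondecreasing, and define the computable function
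\[
\beta(k)=1+N_\times\big(\gamma(3^{(k+2)^2})\big).
\]

\paragraph{The machine.}
A \emph{program} has states $0,\dots,J$, a register vector $x\in\R^d$, and finitely many transitions $e:j\to j'$, none of which enters state $0$. Each transition has a \emph{guard} $\ell_e(x)$, equal to $1$ or to $\pm2x_i\pm1$ for some $i$, and a \emph{shift} $\theta_e\in\Z^d$. It may be taken when $\ell_e(x)>0$, and it replaces $x$ by $x+\theta_e$.

On integer vectors these instructions express increments, decrements and zero tests. Counter machines compute all computable functions \cite{Minsky}, so there is a program that is deterministic on integer vectors and behaves as follows.
\begin{itemize}
\item From state $0$ it checks that $x_1\ge1$ and $x_2=\dots=x_d=0$, and it stops if a check fails.
\item From $(k,0,\dots,0)$ with $k\ge1$, it first reaches state $J$ after some number $L_k$ of steps, with $x=(k,\beta(k),0,\dots,0)$.
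\item The only transition from $J$ is a loop with guard $2x_2-1$ that decrements $x_2$.
\end{itemize}
All runs from state $0$ with integer data are finite. If $x'$ is an integer vector nearest to $x$, then $\ell_e(x)>0$ implies $\ell_e(x')>0$, since $\ell_e(x')$ is odd and within $1$ of $\ell_e(x)$. As the shifts are integral, every run from $x$ is also a run from $x'$. Consequently, runs from state $0$ with data in a bounded subset of $\R^d$ have bounded length.

\paragraph{An affine system.}
Consider the following equations in continuous functions $h_0,\dots,h_J$ of $w=(x,c,a,b)\in\R^{d+3}$. The variable $c$ serves as a clock.
\begin{gather}
h_j(x,c,\lambda a,b)=h_j(x,c,a,\lambda b)=\lambda\,h_j(x,c,a,b)\qquad(\lambda=2,3),\label{eq:E1}\\
h_j(x,c,-1,b)=h_j(x,c,a,-1)=0,\label{eq:E2}\\
h_{j'}(x,c+1,1,1)+\sum_{e:\,j\to j'}h_j\big(x-\theta_e,\,c,\,c,\,\ell_e(x-\theta_e)\big)=0\qquad(j'\ge1).\label{eq:E3}
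\end{gather}

\begin{lemma}[Solutions record runs]\label{lem:runs}
The solutions of \eqref{eq:E1}--\eqref{eq:E3} are the functions $h_j=g_j(x,c)\,a_+b_+$, where $g_0$ is an arbitrary continuous function and, for $j\ge1$,
\begin{equation}\label{eq:paths}
g_j(x,c)=\sum(-1)^L\,g_0(x^{(1)},c-L)\prod_{l=1}^L(c-l)_+\,\ell_{e_l}(x^{(l)})_+.
\end{equation}
Here the sum is over paths $e_1\cdots e_L$ from state $0$ to state $j$, and $x^{(l)}=x-\theta_{e_l}-\dots-\theta_{e_L}$. The solutions computed by gated ReLU networks are dense among all solutions.
\end{lemma}

\begin{proof}
The numbers $2^i3^j$ with $i,j\in\Z$ are dense in $(0,\infty)$. So \eqref{eq:E1} makes $h_j$ positively homogeneous in $a$ and in $b$. Together with \eqref{eq:E2}, this is equivalent to $h_j=g_j(x,c)a_+b_+$. Equation \eqref{eq:E3} then reads
\[
g_{j'}(x,c)=-(c-1)_+\sum_{e:\,j\to j'}\ell_e(x-\theta_e)_+\,g_j(x-\theta_e,c-1).
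\]
It forces $g_{j'}=0$ for $c\le1$, and by induction on $\lceil c\rceil$ its unique solution is \eqref{eq:paths}. Only paths with $L<c$ contribute. Hence the sum is locally finite and depends continuously on $g_0$.

Approximate $g_0$ locally uniformly by compactly supported gated ReLU networks, such as finite linear combinations of products of hat functions. A term of \eqref{eq:paths} is nonzero only if its path is a run starting from $x^{(1)}$. For compactly supported $g_0$, the contributing paths thus have bounded length. Each $h_j$ is then a finite sum of finite products of networks.\qed
\end{proof}

\paragraph{The feature functors.}
Each equation above has the form $\sum_\mu\lambda_\mu h_{j_\mu}(M_\mu w+\omega_\mu)=0$, with integer coefficients, matrices and vectors. Add a variable $t$, and consider the system
\begin{equation}\label{eq:hom}
\sum_\mu\lambda_\mu H_{j_\mu}(M_\mu w+t\omega_\mu,\,t)=0,\qquad H_j(w,0)=0.
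\end{equation}
Its substitutions are linear in $(w,t)$. A continuous $H$ solves it exactly when $H(\cdot,0)=0$ and, for every $t\ne0$, the \emph{slice} $w\mapsto H(tw,t)$ solves \eqref{eq:E1}--\eqref{eq:E3}.

Form a graph with a vertex for each unknown and a vertex for each equation of \eqref{eq:hom}. For each term of an equation, join that equation to the unknown occurring in the term; parallel edges are allowed. Put $X=\R^{d+4}$ on every cell. Put $Y=\R$ at each unknown, and $Y=\{y:\sum_\mu\lambda_\mu y_\mu=0\}$ at each equation and on its edges. The transports from an edge to its equation are identities. The transports from the edge of the $\mu$-th term to its unknown are the substitution of that term for $X$, and $y\mapsto y_\mu$ for $Y$. After choosing integer bases of the hyperplanes, all transports are integer matrices.

As in Lemma~\ref{lem:cocycle}, the components at the unknowns identify $\EqvCont(X,Y)$ with the solution space of \eqref{eq:hom}. All other components arise from the $H_j$ by fixed linear substitutions and linear combinations. It therefore suffices to work with $H$.

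\begin{proof}[of Theorem~\ref{thm:integer}]
\emph{(i) Density.}
Let $\phi$ be a gated ReLU network. For all large integers $\kappa$, the function $t^\kappa\phi(w/t)$ agrees with a gated ReLU network on $\{t>0\}$. This follows by induction on the neurons: exponents add in products, they can be equalized in sums, and ReLU commutes with positive factors. After one more multiplication by $t_+$, the network also vanishes for $t\le0$.

Fix a solution $H$ and $r,\varepsilon>0$. For $t_0\ne0$, Lemma~\ref{lem:runs} gives a network solution $\tilde h$ of the affine system that differs from the slice of $H$ at $t_0$ by less than $\varepsilon$ on the ball of radius $r/|t_0|$. For large $\kappa$, put
\[
\widetilde H(w,t)=(t/t_0)^\kappa\,\tilde h(w/t)\ \text{ if }t/t_0>0,\qquad \widetilde H(w,t)=0\ \text{ otherwise}.
\]
This is a network solution of \eqref{eq:hom}. For $t_0=0$, put $\widetilde H=0$. In both cases, $\widetilde H$ is within $\varepsilon$ of $H$ for $\|w\|\le r$ and $t$ near $t_0$.

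Multiplication by a continuous function of $t$ preserves solutions. So we can combine finitely many of these local approximations by a piecewise linear partition of unity on $[-r,r]$. The result is a network solution within $\varepsilon$ of $H$ for $\|w\|\le r$ and $|t|\le r$.

\emph{(ii) The target.}
Let $h$ be the solution in Lemma~\ref{lem:runs} with $g_0\equiv1$. Let $\Phi$ correspond to
\[
H(w,t)=e^{-1/t^2}h(w/t)\quad(t\ne0),\qquad H(w,0)=0.
\]
On a ball of radius $\rho\ge2$, each $h_j$ is a sum of at most $C^\rho$ products of at most $2\rho+2$ factors. Each factor is $2$-Lipschitz and bounded by $C\rho$. Thus $h$ and its Lipschitz constant on this ball are at most $\exp(O(\rho\log\rho))$.

For bounded $w$ we have $\rho=O(1/|t|)$ as $t\to0$. The factor $e^{-1/t^2}$ dominates this growth and every power of $1/|t|$. Hence $H$ is locally Lipschitz. Its values and Lipschitz bounds are computable, so $\Phi$ is computable, for instance by Bernstein polynomials. Lipschitz functions on a cube in $\R^{d+4}$ can be approximated within $1/m$ by $O(m^{d+4}\log m)$ ReLU neurons \cite[Theorem~1]{Yarotsky}. This gives the second assertion.

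\emph{(iii) The lower bound.}
Given $m\ge81$, choose $k\ge1$ with $3^{(k+1)^2}\le m<3^{(k+2)^2}$. Let $\Psi$ be an equivariant family of gated ReLU networks of size at most $n$ with $\|\Psi-\Phi\|_{[2]}\le1/m$. Put $t=1/(k+1)$, and let $\tilde g_j$ be the functions that Lemma~\ref{lem:runs} associates with the slice of $\Psi$ at $t$.

Let $w$ have $x=(k,0,\dots,0)$ and $c=a=b=1$. Then $\|(tw,t)\|\le2$ and $H_0(tw,t)=e^{-(k+1)^2}>1/m$. Hence $\tilde g_0((k,0,\dots,0),1)>0$.

For $0\le i\le\beta(k)$, put $y_i=(k,\beta(k)-i,0,\dots,0)$. A run from state $0$ that ends in state $J$ at $y_i$ must start at an integer vector, since all shifts are integral. By the description of the program, it is the run of length $L_k+i$ from $(k,0,\dots,0)$. So the sum \eqref{eq:paths} for $\tilde g_J(y_i,L_k+i+1)$ has exactly one nonzero term, whose sign is $(-1)^{L_k+i}$.

These $\beta(k)+1$ points lie in order on a line, so $N_\times(n)\ge\beta(k)>N_\times(\gamma(m))$. Therefore $n>\gamma(m)$.

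\emph{(iv) The converse.}
Given $m$, compute a rational polynomial family $\Pi$ with $\|\Pi-\Phi\|_{[2]}\le1/(3m)$. For each $n$, consider the statement that some equivariant family $\Psi$ of gated ReLU networks of size at most $n$ satisfies $\|\Psi-\Pi\|_{[2]}\le2/(3m)$. This is a first-order sentence about the real field with rational coefficients, and such sentences are decidable \cite{Tarski}. By density it holds for some $n$. The least such $n$ is computable from $m$ and bounds $\neqv_{\U_\times}(\Phi;2,1/m)$.\qed
\end{proof}

\subsection{Posets/Lattices}

\begin{corollary}[Unbounded cost over a lattice]
Theorem~\ref{thm:main} also holds over a fixed lattice with $38$ elements.
\end{corollary}

\begin{proof}
Any two of the $36$ closed cells of the torus meet in a closed cell or not at all. So adjoining a greatest element $\hat1$ to $\C_K$ gives a lattice. Put $X_\xi(\hat1)=0$, and let $Y(\hat1)$ be the space of families $(y_\tau)_\tau$ that are compatible with the transports. Every equivariant map extends uniquely, by $\Phi_{\hat1}(0)=(\Phi_\tau(0))_\tau$, and this component needs no neurons. With $W(\hat1)=0$, the map $\mathsf d$ of Lemma~\ref{lem:cob} extends by listing its values on all cells. The three assertions therefore carry over.\qed
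\end{proof}

\end{document}
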